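# NORMALIZING PAST THE VARIANCE: SHARP ROLLOUT EXPONENTS FOR ON-POLICY TRAINING UNDER A MARGIN CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group Relative Policy Optimization (GRPO) divides centered rewards by their standard deviation $\sigma$. Recent work studies division by $\sigma^\alpha$ for $\alpha\in[0,2]$, together with adaptive group sizes. We determine how $\alpha$ controls the number of rollouts needed to improve every one of $N$ prompts that share parameters. We assume binary rewards, bounded scores and score derivatives, and a margin condition: at every parameter, some direction raises the log-odds of all prompts at a fixed positive rate. For full-batch on-policy gradient methods started from pass rates $1/2$, the optimal exponent of $N$, in the worst case over margins, is infinite for $\alpha\le2$ and equals $2/(\alpha-2)$ for $2<\alpha\le4$. The lower bound allows adaptive group sizes and data-dependent step sizes. The upper bound is attained by a rule that samples each prompt until its first success and rescales the weights across the batch. At $\alpha=4$, reaching any fixed accuracy on all prompts costs no more than sampling one correct response per prompt from the initial policy, up to a logarithm and a polynomial in the ratio of the score bound to the margin. A capped version gives a population guarantee on fresh prompts.

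## 1 INTRODUCTION

Reinforcement learning with verifiable rewards (RLVR) trains a language model on its own responses, graded by an automatic checker. GRPO draws a group of responses for each prompt, centers their rewards, and divides by the group standard deviation (Shao et al., 2024). The division sets the relative weights of the prompts. These weights matter because the prompts share parameters. Progress on many prompts can lower the pass rate of another, which then returns fewer successes with which to correct the drift.

Anonymous (2026) studies $\sigma^\alpha$ normalization for $\alpha\in[0,2]$. That paper shows that estimation accuracy is governed by the product of group size and reward variance, and it proposes a sampler that enlarges unresolved groups. It notes that its worst-case bounds cannot decide whether stronger normalization helps, and that its stationarity theorem does not ensure progress on each prompt. Its adaptive runs also use about five times as many rollouts as its fixed runs. Two questions follow. Which exponent lets on-policy training solve every prompt at the lowest cost? And does adaptive sampling still help once all of its rollouts are counted?

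We answer both questions in the worst case, for binary rewards and smooth policies under a margin condition. The relevant exponents lie beyond $[0,2]$. For $\alpha>2$, a resolved prompt with small pass rate $p$ has weight about $p^{1-\alpha/2}$. It can therefore hold its ground against $N$ competing prompts once $p\approx N^{-2/(\alpha-2)}$. At $\alpha=4$ its weight equals its sampling cost, so the cost of the sampler becomes the quantity that training decreases.

This paper contributes the following.

- We give a bounded update for $2<\alpha\le4$ and identify its exact objective. At $\alpha=4$, the objective is the expected harmonic number of the count of failed rollouts (Proposition 2).
- For any smooth policy and binary verifier with nondegenerate pass rates, we bound the rollouts used before either all prompts are solved or the margin condition fails. At $\alpha=4$, the bound is nearly linear in $\sum_i 1/p_i(\theta_0)$ (Theorem 1).
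- We prove a lower bound with the matching exponent of $N$ for full-batch on-policy gradient methods. For $\alpha\le2$ and margin $\gamma$, it is $N^{\Omega(1/\gamma)}$. For small margins, equal group sizes lose a further factor of nearly $N$ at $\alpha=4$ (Theorem 2 and Corollary 1).
- Under the same smoothness and margin conditions, suppose the initial pass rate is at least $\rho$ on all but an $\varepsilon$ fraction of a prompt distribution. A capped version reaches population error $\widetilde O(\varepsilon)$ at a rollout cost that scales as $\widetilde O(1/(\rho\varepsilon))$ (Theorem 3).

The results are theoretical, and no experiments are reported.

## 2 RELATED WORK

**Objectives and prompt weights.** With binary rewards, group-based estimators ascend a transform of each prompt's pass rate (Davis & Recht, 2025; Thrampoulidis et al., 2026). Heckel et al. (2026) study asymmetric weights. MaxRL targets the logarithm of the pass rate (Tajwar et al., 2026), and weights steeper than maximum likelihood appear in *RL2ML* (2026). Thus steep weights are not new in themselves. Our subject is the total rollout cost that they produce. Ge et al. (2026) obtain per-prompt stationarity rates when different prompts have orthogonal representations.

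**Adaptive sampling.** Reinforce-Ada (Xiong et al., 2025) and the doubling sampler of Anonymous (2026) spend extra rollouts on unresolved prompts. ReAPO builds its estimator from attempts up to the first success (Dao et al., 2026). *Which Way Does the Bias Go?* (2026) derives the per-prompt objectives implied by reward-dependent stopping. For a single prompt, our objective at $\alpha=4$ reduces to the classical inverse-binomial formula for $-\log p$ (DeGroot, 1959).

**Interference and global convergence.** Interference between tasks in policy gradient methods is well documented (Schaul et al., 2019; Barakat et al., 2026). *Solvable Yet Lost* (2026) studies the loss of solvable prompts under constant-step updates with a fixed group size. We claim no novelty for that phenomenon. Theorem 2 measures its cost when group sizes are unbounded and step sizes are arbitrary.

The closest positive results are those of Mousavi-Hosseini & Erdogdu (2026), for linear autoregressive policies with a unique correct response and a token margin. Their bound for general behavior policies is conditional on the correct response remaining likely throughout training. They obtain unconditional bounds of $\widetilde O(1/(\rho\gamma^2\varepsilon))$ and $\widetilde O((\rho^{-1}+\varepsilon^{-1})/\gamma^2)$ queries by continuing to sample from the base policy. Our bounds are weaker in the margin and response length, and Theorem 3 does not attain their additive rate. In exchange, our method samples only from the current policy and needs neither linearity nor a unique correct response.

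**Proof ideas.** Weighting examples by their failure odds and normalizing the weights is the idea behind AdaBoost (Freund & Schapire, 1997) and normalized descent on the exponential loss (Ji & Telgarsky, 2021). Our margin is the common-descent criterion of multi-objective optimization (Désidéri, 2012). Constant-step analyses in which the noise vanishes with the gradient appear in Mei et al. (2023).

## 3 PROBLEM SETUP

A policy $\pi_\theta(\cdot\mid x)$, with $\theta\in\mathbb R^d$, is a distribution on a countable set of responses whose support does not depend on $\theta$. A fixed verifier assigns a reward $R\in\{0,1\}$. The score is $s_\theta(y\mid x):=\nabla_\theta\log\pi_\theta(y\mid x)$. For a given prompt, write $p$ for the pass rate, $q:=1-p$, and $\sigma^2:=pq$. A prompt is *nondegenerate* if $0<p<1$, a property that does not depend on $\theta$. Its log-odds are $z:=\log(p/q)$.

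**Normalized estimators.** A group is *mixed* if it contains both rewards. Let $\widehat\sigma^2$ be its empirical reward variance, and let $\bar s^+$ and $\bar s^-$ be the mean scores of its successes and failures. On a mixed group, the $\sigma^\alpha$-normalized estimator equals

$$\widehat g_\alpha=\widehat\sigma^{\,2-\alpha}(\bar s^+-\bar s^-), \tag{1}$$

and on any other group it is zero (Bay & Yearick, 2026; Anonymous, 2026).

**Scope.** We study plain gradient steps that use response-level scores and fresh on-policy samples. Replay, momentum, preconditioning, ratio clipping, and KL penalties are not modeled. Sections 4 and 5 use the same $N$ prompts in every batch. Section 6 draws new prompts at each step.

**Assumption 1 (Smooth policy).** *The log-probabilities are twice continuously differentiable, with $\|s_\theta\|\le B$ and $\|\nabla_\theta s_\theta\|_{\rm op}\le B^2$ for all parameters, prompts, and responses.*

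These are the conditions of the stationarity theorem of Anonymous (2026), with its two constants merged. Define the *margin*

$$\Gamma(\theta):=\sup_{\|u\|\le1}\ \inf_x\ \langle u,\nabla z_x(\theta)\rangle. \tag{2}$$

The infimum runs over nondegenerate training prompts and is an essential infimum for a prompt distribution. A positive margin still allows the gradients of different prompts to be almost opposite.

**Assumption 2 (Margin).** *For some $\gamma\in(0,2B]$, we have $\Gamma(\theta)\ge\gamma$ for all $\theta$.*

**Proposition 1 (Log-odds geometry).** *Under Assumption 1, every nondegenerate prompt satisfies*

$$\nabla z=\mathbb E[s\mid R=1]-\mathbb E[s\mid R=0],\qquad \|\nabla z\|\le2B,\qquad \|\nabla^2z\|_{\rm op}\le3B^2. \tag{3}$$

*Moreover, Assumptions 1 and 2 hold in the following two models, with arbitrary base logits, features of norm at most one, and a unit vector $u$.*

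*(a) The policy is log-linear over responses, and $u$ scores every accepted response at least $\gamma$ above every rejected response to the same prompt. Here $B=2$.*

*(b) The policy is an autoregressive linear softmax with at most $H$ tokens, and each prompt has one correct response. Along that response, $u$ scores each correct token at least $\gamma$ above its alternatives. Here $B=2H$.*

Model (b) is that of Mousavi-Hosseini & Erdogdu (2026). Appendix A contains the proof.

## 4 POOLED NORMALIZATION AND ADAPTIVE SAMPLING

Fix $\alpha\in(2,4]$ and put $a:=\alpha/2-1\in(0,1]$. The proofs for this section are in Appendix B.

Two difficulties arise above $\alpha=2$. The coefficient in (1) is unbounded, and a large group with one rare failure gets as much weight as a large group with one rare success. We handle the first by dividing all coefficients by a common batch total. We handle the second by stopping each group at its first success.

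### 4.1 The update and its exact objective

Let $h(x):=\sum_{k\ge1}\left(\frac1k-\frac1{k+x}\right)$ for $x\ge0$. This function interpolates the harmonic numbers.

**Algorithm 1: One step of pooled normalization**

**Require:** prompts $x^1,\dots,x^N$, parameter $\theta$, step size $\eta$, cap $K\in\{1,2,\dots,\infty\}$.

1. For each $i$, sample until the first success or until $K+1$ failures have occurred. Let $F_i$ be the number of failures.
2. Set $S\leftarrow\sum_i\min\{F_i,K\}^a$.
3. If $1\le F_i\le K$, set $\delta_i\leftarrow F_i^a-(F_i-1)^a$ and $c_i\leftarrow F_i\,[h(S)-h(S-\delta_i)]$. Otherwise set $c_i\leftarrow0$.
4. Return $\theta+\eta\widehat G$, where $\widehat G:=\sum_{i:c_i>0}c_i(\bar s_i^+-\bar s_i^-)$.

For $\alpha=4$, the nonzero coefficients are exactly $c_i=F_i/S$. Without a cap, the update then has a simple description: pair each failure with the success on its own prompt, and average the score differences over all failures in the batch.

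Define

$$\Phi(\theta):=\mathbb E_\theta\,h(S),\qquad W(\theta):=\mathbb E_\theta\sum_ic_i. \tag{4}$$

If the batch is random, these expectations include the draw of the prompts.

**Proposition 2 (Exact objective and self-bounding).** *Suppose Assumption 1 holds. Let either the batch be fixed and nondegenerate with $K=\infty$, or the prompts be i.i.d. with $K<\infty$. On every mixed group,*

$$\frac a8\,\frac{\widehat\sigma_i^{\,2-\alpha}}S\le c_i\le2\,\frac{\widehat\sigma_i^{\,2-\alpha}}S. \tag{5}$$

*Furthermore, $\sum_ic_i\le2$, $\mathbb E\widehat G=-\nabla\Phi$, and, whenever $\Gamma(\theta)\ge\gamma$, $\|\nabla\Phi\|\ge\gamma W$. At every $\theta$,*

$$\|\nabla\Phi\|\le2BW,\qquad \|\nabla W\|\le\frac{168B}aW,\qquad \|\nabla^2\Phi\|_{\rm op}\le\frac{340B^2}aW. \tag{6}$$

By (5), the algorithm is $\sigma^\alpha$ normalization up to a common scalar and bounded factors. The bounded factors are chosen so that the random denominator introduces no bias relative to $\Phi$. This matters because prompt gradients may nearly cancel, and a constant-factor error in the weights could then destroy descent.

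### 4.2 The cost of solving every prompt

Let

$$Z(\theta):=\sum_{i=1}^N\frac{q_i(\theta)}{p_i(\theta)},\qquad \mathcal C_\alpha:=\left(1+\sum_{i=1}^N\left(\frac{q_i(\theta_0)}{p_i(\theta_0)}\right)^{a}\right)^{1/a}. \tag{7}$$

An uncapped step uses $N+Z(\theta)$ rollouts in expectation. The same quantity measures accuracy: if $Z\le\varepsilon$, then the failure probabilities of all prompts sum to at most $\varepsilon$.

**Theorem 1 (Rollout cost).** *Suppose Assumption 1 holds and the $N$ prompts are nondegenerate. Let $\alpha\in(2,4]$, $\gamma\in(0,2B]$, and $\varepsilon\in(0,1]$. Iterate Algorithm 1 from any $\theta_0$ with $K=\infty$ and $\eta=a\gamma^2/(6000B^4)$. Let $\tau$ be the first $t$ at which $Z(\theta_t)\le\varepsilon$ or $\Gamma(\theta_t)<\gamma$, and let $Q$ be the number of rollouts used to compute $\theta_\tau$. For a constant $A_\alpha$ depending only on $\alpha$,*

$$\mathbb E\tau\le A_\alpha\frac{B^4}{\gamma^4}\left(\log\mathcal C_\alpha+\frac1\varepsilon\right),\qquad \mathbb EQ\le A_\alpha\frac{B^4}{\gamma^4}\left(\mathcal C_\alpha+N\log\mathcal C_\alpha+\frac N\varepsilon\right). \tag{8}$$

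*For every $\delta\in(0,1)$, with probability at least $1-\delta$, we have $\max_{t\le\tau}Z(\theta_t)\le A_\alpha\mathcal C_\alpha/\delta$. If Assumption 2 also holds with this $\gamma$, then $Z(\theta_\tau)\le\varepsilon$, and $p_i(\theta_t)\to1$ almost surely for every $i$.*

For $\alpha=4$, we have $\mathcal C_4\le\sum_i1/p_i(\theta_0)$. This sum is the expected cost of finding one correct response per prompt with the initial policy. The bounds do not depend on the dimension, and they do not require convexity.

Without Assumption 2, the theorem still gives an alternative. Within the stated budget, the algorithm either solves all prompts or reaches a parameter at which no unit direction improves all their log-odds at rate $\gamma$.

Anonymous (2026) observes that no finite budget estimates the $\alpha=2$ direction uniformly over pass rates. Theorem 1 is consistent with that observation. It needs no uniform estimate, because the update keeps the trajectory away from very small pass rates.

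## 5 NORMALIZATION STRENGTH VERSUS ROLLOUT COST

When all initial pass rates equal $1/2$, we have $\mathcal C_\alpha=(N+1)^{2/(\alpha-2)}$. This section shows that better samplers and step sizes cannot improve that exponent. The proofs are in Appendix C.

**Definition 1 (Method of order $\alpha$).** Let $\alpha\in[2,4]$ and $M\ge1$. At every step, a method of order $\alpha$ draws at least one on-policy rollout for each prompt, and a second if the first fails. It may draw further rollouts by any rule based on what it has observed. Using all rollouts from that step, it updates

$$\theta_{t+1}=\theta_t+\eta_t\sum_{i\text{ mixed}}b_{t,i}(\bar s_i^+-\bar s_i^-),\qquad \widehat\sigma_i^{\,2}\le b_{t,i}\le M\widehat\sigma_i^{\,2-\alpha}. \tag{9}$$

The scalars $\eta_t\ge0$ and $b_{t,i}$ may depend on the whole history, including the current batch. The constant $M$ does not depend on $N$.

Order 2 covers every estimator (1) with exponent in $[0,2]$, including GRPO and unnormalized centering. It covers fixed groups, doubling with any cap or none, and arbitrary schedules for these choices. It also covers the centered MaxRL advantage $(R-\widehat p)/\widehat p$, for which $b=1-\widehat p$. Gradient-norm clipping is absorbed into $\eta_t$. By (5), uncapped Algorithm 1 has order $\alpha$ with $M=16/a$. Methods that skip prompts or discard mixed groups are not covered.

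**Theorem 2 (Lower bound).** *Fix $\alpha\in[2,4]$, $M\ge1$, $\gamma\in(0,1/2]$, and*

$$0<\omega<\frac1{\alpha/2-1+16\gamma}. \tag{10}$$

*For each $N\ge2$, there is a two-dimensional log-linear task with $N$ prompts that satisfies Assumptions 1 and 2 with $B=1$ and margin $\gamma$, and whose initial pass rates all equal $1/2$. For every method of order $\alpha$ with constant $M$, the following holds with probability $1-o(1)$ as $N\to\infty$, uniformly over methods: every iterate computed using at most $N^\omega$ rollouts of prompt $N$ has $p_N\le1/2$.*

To compare the two bounds, consider tasks with $B=1$, margin at least $\gamma$, and initial pass rates $1/2$. Call $\omega$ *attainable at order $\alpha$* if the following holds for each $\gamma\in(0,1/2]$. Some method of order $\alpha$, on every such task and with probability at least $1/2$, brings all pass rates to at least $3/4$ within $O(N^\omega)$ rollouts. The implied constant may depend on $\gamma$, $\alpha$, and $\omega$.

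**Corollary 1 (The rollout exponent).** *No finite exponent is attainable at order 2. For $2<\alpha\le4$, the infimum of the attainable exponents is*

$$\omega^*(\alpha)=\frac2{\alpha-2}. \tag{11}$$

Thus no normalization in $[0,2]$ has a worst-case cost polynomial in $N$ and $1/\gamma$, even when every prompt starts with the largest possible reward variance. Polynomial cost becomes possible immediately above $\alpha=2$. Nearly linear cost first becomes possible at $\alpha=4$.

**Adaptive sampling helps at equal budget.** Theorem 2 counts the rollouts of a single prompt. A method that gives all prompts the same group size within each step therefore needs $N^{1+\omega}$ rollouts in total. At order 4, this exponent approaches 2 as $\gamma\to0$. For each fixed $\gamma$, Algorithm 1 needs only $O(N\log N)$ rollouts.

## 6 FRESH PROMPTS AND A FINITE CAP

A prompt distribution may contain arbitrarily hard prompts, including some with no accepted response. A cap is then necessary. Proposition 2 remains exact with a cap, which yields a population guarantee.

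**Theorem 3 (Population accuracy).** *Suppose Assumptions 1 and 2 hold for a prompt distribution $\mathcal D$. Let $\rho\in(0,1]$, $\varepsilon\in(0,1/64]$, and $\delta\in(0,1/e]$, and suppose $\mathbb P_{x\sim\mathcal D}(p_x(\theta_0)<\rho)\le\varepsilon$. Iterate Algorithm 1 with $\alpha=4$ on fresh i.i.d. batches, using*

$$N=\left\lfloor\frac1{64\varepsilon}\right\rfloor,\qquad K=\left\lceil\frac1{\rho\varepsilon}\right\rceil,\qquad \eta=\frac{\gamma^2}{6000B^4\log(1/\delta)}.$$

*With probability at least $1-\delta$, both of the following hold over the entire run.*

*(i) All but at most $48000\,(B/\gamma)^4\log(1/\delta)\log^3K$ iterates satisfy*

$$1-\mathbb E_{x\sim\mathcal D}\,p_x(\theta_t)\le128\,\varepsilon\log(2\log K). \tag{12}$$

*(ii) At every iterate, the conditional expected number of rollouts in the next step is at most $3K(1+\log\log K)$.*

Multiplying the two bounds gives a cost of $\widetilde O\big((B/\gamma)^4/(\rho\varepsilon)\big)$. Coverage is assumed only for the initial policy, and the algorithm never returns to that policy for samples. Appendix D contains the proof.

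## 7 CONCLUSION

Under a margin condition, the normalization exponent determines the worst-case rollout cost of full-batch on-policy training. Exponents up to 2 allow a solvable prompt to become exponentially expensive in the inverse margin. Between 2 and 4, the exponent of $N$ is $2/(\alpha-2)$. At $\alpha=4$, a bounded update descends the logarithm of its own sampling cost, up to an additive constant, and its total cost is nearly linear in the initial sampling cost. We have not shown that the factor $(B/\gamma)^4$ is optimal. Extensions to general discrete rewards and noisy verifiers remain open, as does the behavior of the rule on language models.

## AI USE STATEMENT

An AI system produced the results and text of this paper. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Understanding reward normalization in GRPO. Under review at ICLR 2027, 2026.

A. Barakat, S. Chakraborty, K. Pahwa, and A. S. Bedi. Prompt interference in LLM post-training: Why pass@k optimization can degrade pass@1. arXiv:2602.21189, 2026.

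Y. Y. Bay and K. A. Yearick. GRPO, Dr. GRPO, and DAPO are three operations on one number: The group-standard-deviation identity. arXiv:2607.00152, 2026.

N. Dao, C. Morton-Ferguson, N. Golowich, and A. Block. ReAPO: Retry-aware policy optimization for efficient exploration in LLM reasoning. arXiv:2610.28770, 2026.

D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.

M. H. DeGroot. Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 30, 1959.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350, 2012.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

C. Ge, C. H. Yin, H. Liang, and J. Zhang. Why GRPO needs normalization: A local-curvature perspective on adaptive gradients. arXiv:2601.23135, 2026.

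R. Heckel, M. Soltanolkotabi, and C. Thrampoulidis. Asymmetric prompt weighting for reinforcement learning with verifiable rewards. arXiv:2602.11128, 2026.

Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. In *Algorithmic Learning Theory*, 2021.

J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesvári, and D. Schuurmans. Stochastic gradient succeeds for bandits. In *International Conference on Machine Learning*, 2023.

A. Mousavi-Hosseini and M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.

*RL2ML: Finite-rollout surrogate objectives from reinforcement learning to maximum likelihood.* Preprint, 2026.

T. Schaul, D. Borsa, J. Modayil, and R. Pascanu. Ray interference: A source of plateaus in deep reinforcement learning. arXiv:1904.11455, 2019.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

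*Solvable yet lost: A sharp theory of learning from binary rewards.* arXiv:2612.42525, 2026.

F. Tajwar et al. Maximum likelihood reinforcement learning. Preprint, 2026.

C. Thrampoulidis, S. Mahdavi, and W. Deng. Advantage shaping as surrogate reward maximization: Unifying pass@K policy gradients. *Transactions on Machine Learning Research*, 2026.

*Which way does the bias go? The implied objectives of reward-dependent sampling in RLVR.* arXiv:2612.14065, 2026.

W. Xiong et al. Reinforce-Ada: An adaptive sampling framework for REINFORCE-style LLM training. arXiv:2510.04996, 2025.

## A PROOF OF PROPOSITION 1

Assumption 1 gives $\pi_{\theta'}(y)\le e^{B\|\theta'-\theta\|}\pi_\theta(y)$, which justifies differentiating sums over responses twice. For any set $E$ of responses with positive probability,

$$\nabla\log\pi_\theta(E)=\mathbb E[s\mid E],\qquad \nabla^2\log\pi_\theta(E)=\mathbb E[\nabla s\mid E]+\operatorname{Cov}(s\mid E).$$

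Apply these identities to the accepted and rejected sets and subtract. Both covariance matrices lie between $0$ and $B^2I$, so their difference has norm at most $B^2$. This proves (3).

In model (a), the score is a centered feature and its derivative is minus the feature covariance. Hence $B=2$ suffices. By (3), $\nabla z$ is an average of differences between accepted and rejected features, so $\langle u,\nabla z\rangle\ge\gamma$.

In model (b), summing over tokens gives $\|s\|\le2H$ and $\|\nabla s\|_{\rm op}\le H$. Let $y^*$ be the correct response, and let $\pi_j$ be the probability of its $j$th token given the correct prefix. Then $p=\prod_j\pi_j$ and $\nabla z=s(y^*)/q$. The token margin gives

$$\langle u,s(y^*)\rangle\ge\gamma\sum_j(1-\pi_j)\ge\gamma\Big(1-\prod_j\pi_j\Big)=\gamma q.\qquad\square$$

## B PROOFS FOR POOLED NORMALIZATION

The function $h$ is increasing and concave, with $h(0)=0$. Comparing the series for its derivatives with integrals gives

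$$\frac1{1+x}\le h'(x)\le\frac1{1+x}+\frac1{(1+x)^2}\le\frac2{1+x},\qquad |h''(x)|\le\frac3{(1+x)^2}. \tag{13}$$

Integrating the bounds on $h'$ yields

$$\log(1+x)\le h(x)\le\min\{1+\log(1+x),\,2x\}. \tag{14}$$

### B.1 Proof of Proposition 2

First fix the batch. We may take $F_i$ to be the number of failures before the first success in an infinite sequence of rollouts, since this changes neither $S$ nor any $c_i$. The $F_i$ are then independent. For a nondegenerate prompt, $\mathbb P(F_i=k)=p_iq_i^k$. A degenerate prompt adds a constant to $S$ and has $c_i=0$, so all derivatives below concern nondegenerate prompts.

**Coefficients.** Put $v_i:=F_i^a/S$ if $1\le F_i\le K$, and $v_i:=0$ otherwise. Then $\sum_iv_i\le1$. For an integer $k\ge1$, concavity gives

$$ak^{a-1}\le k^a-(k-1)^a\le k^{a-1}\le1.$$

Since $S\ge1$ whenever $v_i>0$, (13) implies

$$\tfrac a2v_i\le c_i\le2v_i. \tag{15}$$

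Hence $\sum_ic_i\le2$. A mixed group has $\widehat\sigma_i^{-2}=(F_i+1)^2/F_i\in[F_i,4F_i]$. Since $2-\alpha=-2a$, this proves (5).

**Gradient.** For a function $\Psi$ of $F=(F_1,\dots,F_N)$, define

$$D_i\Psi(F):=F_i\,[\Psi(F)-\Psi(F-e_i)],$$

with value zero when $F_i=0$. The probabilities $P_k=pq^k$ satisfy $\partial_zP_k=(k+1)P_{k+1}-kP_k$. Summation by parts therefore gives

$$\partial_{z_i}\mathbb E\Psi(F)=-\mathbb ED_i\Psi(F) \tag{16}$$

for every $\Psi$ of polynomial growth.

Write $U(z):=\mathbb Eh(S)$ as a function of the vector of log-odds. By construction, $c_i=D_i[h(S)]$. Applying (16) twice gives

$$\partial_iU=-\mathbb Ec_i,\qquad \partial_j\partial_iU=\mathbb ED_jc_i. \tag{17}$$

The stopping rule and the coefficients depend only on rewards. Conditional on all rewards, the contrast of a mixed group therefore has mean $\nabla z_i$, by (3). Thus

$$\mathbb E\widehat G=\sum_i(\mathbb Ec_i)\nabla z_i=-\nabla\Phi.$$

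The lower and upper bounds on $\|\nabla\Phi\|$ now follow from (2) and (3).

**Mixed second derivatives.** For $j\ne i$, the term $D_jc_i$ vanishes unless $1\le F_i,F_j\le K$. In that case $S\ge2$, and (13) gives

$$\begin{aligned}|D_jc_i|&=F_iF_j\,\big|h(S)-h(S-\delta_i)-h(S-\delta_j)+h(S-\delta_i-\delta_j)\big|\\&\le\frac{3F_i^aF_j^a}{(S-1)^2}\le12v_iv_j.\end{aligned} \tag{18}$$

**Diagonal second derivatives.** Condition on all counts except $F_i$, and let $A\ge0$ be their contribution to $S$. Define $\varphi(x):=h(A+x^a)$ and, for $x>0$, $v(x):=x^a/(A+x^a)$. The function $v$ is nondecreasing. When $F_i=k\in[1,K]$, the coefficient is $c(k)=k[\varphi(k)-\varphi(k-1)]\le2v(k)$.

For $k\in\{1,2\}$ with $k\le K$, this immediately gives $|D_ic_i|\le4v(k)$. For $3\le k\le K$,

$$D_ic_i=c(k)+k(k-1)\,[\varphi(k)-2\varphi(k-1)+\varphi(k-2)].$$

By (13) and $a(1-a)\le1/4$,

$$|\varphi''(x)|\le\frac{3v(x)^2+v(x)/2}{x^2}\le\frac{4v(x)}{x^2}.$$

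Since $k(k-1)/(k-2)^2\le6$, we obtain $|D_ic_i|\le26v(k)$.

If $K<\infty$, there is one more nonzero term. At $k=K+1$, we have $|D_ic_i|\le2(K+1)v(K)$. For $1\le k\le K$, the inequalities $v(k)\ge(k/K)v(K)$ and $P_k\ge P_{K+1}$ hold. Hence

$$\sum_{k=1}^KP_kv(k)\ge\frac{K+1}2P_{K+1}v(K).$$

The extra term thus contributes at most $4\mathbb Ev_i$, and $\mathbb E|D_ic_i|\le30\mathbb Ev_i$.

**Conclusion.** Combining this estimate with (15), (17), and (18) yields

$$\sum_{i,j}|\partial_i\partial_jU|\le42\sum_i\mathbb Ev_i\le\frac{84}aW.$$

The chain rule gives

$$\nabla W=-\sum_{i,j}(\partial_i\partial_jU)\nabla z_j,\qquad \nabla^2\Phi=\sum_{i,j}(\partial_i\partial_jU)\nabla z_i\nabla z_j^\top+\sum_i(\partial_iU)\nabla^2z_i.$$

Together with (3), these identities prove (6).

For a random batch with $K<\infty$, the conditional objective and its first two derivatives are uniformly bounded. We may therefore average the identities and upper bounds over the batch. The lower bound on $\|\nabla\Phi\|$ follows by taking the inner product with a direction in (2) before averaging. $\square$

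### B.2 A one-step descent inequality

Write $\Phi_t$, $W_t$, and $Z_t$ for the values at $\theta_t$, and $\mathbb E_t$ for expectation conditional on the past.

**Lemma 1 (Descent).** *In the setting of Proposition 2, let $\lambda\ge1/a$, $\gamma\in(0,2B]$, $\eta=\gamma^2/(6000\lambda B^4)$, and $\kappa:=\eta\gamma^2/2$. If $\Gamma(\theta_t)\ge\gamma$, then*

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\kappa W_t^2,\qquad \mathbb E_te^{\lambda\Phi_{t+1}}\le e^{\lambda\Phi_t}(1-\lambda\kappa W_t^2). \tag{19}$$

*Proof.* We have $\|\widehat G\|\le2B\sum_ic_i\le4B$, and hence $\mathbb E_t\|\widehat G\|^2\le8B^2W_t$. Also $\eta B^2\le1/(1500\lambda)\le a/1500$. By (6) and Grönwall's inequality, $W\le e^{672/1500}W_t\le2W_t$ on the segment from $\theta_t$ to $\theta_{t+1}$.

Let $\Delta:=\Phi_{t+1}-\Phi_t$. Taylor's theorem and (6) give

$$\Delta\le\eta\langle\nabla\Phi(\theta_t),\widehat G\rangle+\frac{340B^2}aW_t\eta^2\|\widehat G\|^2,\qquad |\Delta|\le4BW_t\eta\|\widehat G\|.$$

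Using $W_t\le2$ and $1/a\le\lambda$, we obtain

$$\mathbb E_t\Delta\le-\eta\gamma^2W_t^2+2720\lambda B^4\eta^2W_t^2,\qquad \mathbb E_t\Delta^2\le256B^4\eta^2W_t^2.$$

The choice of $\eta$ therefore gives $\mathbb E_t\Delta+\lambda\mathbb E_t\Delta^2\le-\kappa W_t^2$, which implies the first claim. Finally, $\lambda|\Delta|\le32\lambda B^2\eta\le1$. The second claim follows from $e^x\le1+x+x^2$ for $|x|\le1$. $\square$

### B.3 Proof of Theorem 1

**Comparing the objective with the sampling cost.** Put $o_i:=q_i/p_i=\mathbb EF_i$. Since $K=\infty$, we have $\sum_iv_i=\mathbf 1\{S>0\}$. Moreover, $\mathbb P(S=0)=\prod_i(1+o_i)^{-1}\le(1+Z)^{-1}$. Equation (15) thus gives

$$W\ge\frac a2\,\frac Z{1+Z}. \tag{20}$$

Equation (14), the inequality $F_i^a\le F_i$, and Jensen's inequality give

$$\Phi\le2Z,\qquad \Phi_0\le1+a\log\mathcal C_\alpha. \tag{21}$$

For a reverse bound, let $F_\Sigma:=\sum_iF_i$. Subadditivity of $x\mapsto x^a$ implies

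$$h(S)\ge\log(1+F_\Sigma^a)\ge a\log(1+F_\Sigma).$$

Represent $F_i$ as a Poisson variable with random mean $o_iE_i$, where the $E_i$ are independent unit exponentials. Given the $E_i$, the sum $F_\Sigma$ is Poisson with mean $X:=\sum_io_iE_i$. In particular, $\mathbb E[(1+F_\Sigma)^{-1}\mid X]\le1/X$. Two applications of Jensen's inequality give

$$\mathbb E\log(1+F_\Sigma)\ge\mathbb E\log X\ge\log Z+\sum_i\frac{o_i}Z\,\mathbb E\log E_i\ge\log Z-1.$$

The last step uses that $-\mathbb E\log E_i$ is Euler's constant. Consequently,

$$Z\le e\,V,\qquad V:=e^{\Phi/a},\qquad V_0\le e^{1/a}\mathcal C_\alpha. \tag{22}$$

For $t<\tau$, we now apply Lemma 1 with $\lambda=1/a$, so that $\kappa=a\gamma^4/(12000B^4)$.

**Number of steps.** Define $\ell(x):=\max\{\varepsilon,\min\{x,1\}\}$. For $t<\tau$, we have $Z_t\ge\max\{\varepsilon,\Phi_t/2\}$. Hence (20) gives $W_t\ge a\,\ell(\Phi_t)/6$.

The function $J(x):=\int_0^x\ell(y)^{-2}\,dy$ is nonnegative and concave, and $J(x)\le x+2/\varepsilon$. For $t<\tau$, concavity and (19) imply

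$$\mathbb E_tJ(\Phi_{t+1})\le J(\Phi_t)-\frac{\kappa W_t^2}{\ell(\Phi_t)^2}\le J(\Phi_t)-\frac{a^2\kappa}{36}.$$

Summing up to $\min\{\tau,T\}$ and letting $T\to\infty$ gives

$$\mathbb E\tau\le\frac{36}{a^2\kappa}\left(\Phi_0+\frac2\varepsilon\right).$$

With (21), this proves the first bound in (8).

**Number of rollouts.** Summing the second inequality in (19) gives $\mathbb E\sum_{t<\tau}V_tW_t^2\le aV_0/\kappa$. If $Z_t\ge1$, then $W_t\ge a/4$ by (20). Therefore (22) yields

$$\mathbb E\sum_{t<\tau}Z_t\,\mathbf 1\{Z_t\ge1\}\le\frac{16eV_0}{a\kappa}.$$

It follows that

$$\mathbb EQ=\mathbb E\sum_{t<\tau}(N+Z_t)\le(N+1)\,\mathbb E\tau+\frac{16e^{1+1/a}}{a\kappa}\,\mathcal C_\alpha,$$

which proves the second bound in (8).

**Remaining claims.** The process $V_{\min\{t,\tau\}}$ is a nonnegative supermartingale. By Ville's inequality, it exceeds $V_0/\delta$ with probability at most $\delta$. Equation (22) then gives the bound on $\max_{t\le\tau}Z_t$.

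Under Assumption 2, the stopping time can be triggered only by $Z\le\varepsilon$, and (19) holds at every step. Hence $\mathbb E\sum_tW_t^2\le\Phi_0/\kappa$, so $W_t\to0$ almost surely. By (20), $Z_t\to0$ almost surely. $\square$

## C PROOFS OF THEOREM 2 AND COROLLARY 1

The next lemma controls the empirical variance simultaneously over all group sizes. This is why the lower bound applies to arbitrary stopping rules.

**Lemma 2 (Uniform variance bound).** *Let $\widehat\sigma_k^2$ be the empirical variance of the first $k$ terms of an i.i.d. Bernoulli$(p)$ sequence, where $0<p<1$. For $L\ge8$,*

$$\mathbb P\big(\exists k:\ 0<\widehat\sigma_k^2<pq/L^2\big)\le4e^{-L/8}.$$

*Proof.* The event implies that, for some $k$, either $0<\widehat p_k<p/L$ or $0<1-\widehat p_k<q/L$. Consider the first case. At least one success has occurred, so $k>L/p$. Choose $j\ge0$ with $2^jL/p\le k<2^{j+1}L/p$.

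The first $\lceil2^jL/p\rceil$ trials then contain fewer than $2^{j+1}$ successes. Their expected number of successes is at least $2^jL\ge2^{j+2}$. By the multiplicative Chernoff bound, this has probability at most $e^{-2^jL/8}$. The sum over $j$ is at most $2e^{-L/8}$. The second case is symmetric. $\square$

### C.1 Proof of Theorem 2

**The task.** Each prompt has one accepted and one rejected response. Its log-odds are $\langle\theta,x_A\rangle$ for prompts $1,\dots,N-1$, and $\langle\theta,x_N\rangle$ for prompt $N$, where

$$x_A=(2\gamma,0),\qquad x_N=(-1/2,\sqrt3/2),\qquad \theta_0=0.$$

For a prompt with vector $x$, the two scores are $qx$ and $-px$. Thus Assumption 1 holds with $B=1$, and every mixed group has contrast exactly $x$. The unit vector $u=(1/2,\sqrt3/2)$ satisfies $\langle u,x_A\rangle=\gamma$ and $\langle u,x_N\rangle=1/2$. Hence Assumption 2 holds.

By (9), we can write $\theta_t=X_tx_A+Y_tx_N$, where $X_t$ and $Y_t$ are nondecreasing and start at zero. The two log-odds are

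$$z_A=4\gamma^2X_t-\gamma Y_t,\qquad z_N=Y_t-\gamma X_t. \tag{23}$$

Put $a:=\alpha/2-1\in[0,1]$ and choose $\omega'$ with $\omega<\omega'<1/(a+16\gamma)$. Set $\rho:=N^{-\omega'}$ and $L:=\log^2N$. Let $\tau$ be the first time at which $p_N<\rho$.

**Before $\tau$.** We show that, with probability $1-o(1)$,

$$Y_t\le\gamma X_t/2\qquad\text{for all }t\le\min\{\tau,N^\omega\}. \tag{24}$$

The inequality holds at $t=0$. Suppose it holds at some $t<\tau$. By (23), $z_N\le-\gamma X_t/2\le0$ and $0\le z_A\le-8\gamma z_N$. It follows that $\rho\le p_N\le1/2$, that $p_A\ge1/2$, and that

$$q_A\ge\tfrac12e^{-z_A}\ge\tfrac12e^{8\gamma z_N}\ge\tfrac12\rho^{8\gamma}.$$

Since $16\gamma\omega'<1$, we obtain

$$\sigma_N^2\ge\rho/2,\qquad \sigma_A^2\ge\rho^{8\gamma}/4\ge N^{-1/2}/4. \tag{25}$$

For this step, generate an infinite rollout sequence for each prompt. The method's groups are prefixes of these sequences. By Lemma 2 and a Chernoff bound, the following two statements hold except with conditional probability $4Ne^{-L/8}+e^{-(N-1)/(32\sqrt N)}$.

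1. On every prompt, every mixed prefix satisfies $\widehat\sigma^2\ge\sigma^2/L^2$.
2. At least $(N-1)\sigma_A^2/2$ of the first $N-1$ sequences begin with a failure followed by a success.

By Definition 1, each sequence in the second statement produces a mixed group. Equations (9) and (25) now give

$$X_{t+1}-X_t\ge\eta_t\frac{(N-1)\rho^{16\gamma}}{32L^2},\qquad Y_{t+1}-Y_t\le2\eta_tML^2\rho^{-a}.$$

Whatever the value of $\eta_t$, it follows that

$$Y_{t+1}-Y_t\le\frac{64ML^4N^{\omega'(a+16\gamma)}}{N-1}\,(X_{t+1}-X_t).$$

The prefactor tends to zero, so it is at most $\gamma/2$ for large $N$. This extends the inequality to time $t+1$. The exceptional probability per step decays faster than any power of $N$. A union bound over $N^\omega$ steps therefore proves (24).

**After $\tau$.** Consider the first $\lfloor N^\omega\rfloor$ rollouts of prompt $N$. The probability that one of them succeeds while drawn at a pass rate below $\rho$ is at most $N^\omega\rho=o(1)$. Suppose this does not happen and that (24) holds.

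Let $\theta_t$ be computed using at most $N^\omega$ rollouts of prompt $N$. Every step samples this prompt, so $t\le N^\omega$. If $t\le\tau$, then (23) and (24) give $p_N\le1/2$.

If $t>\tau$, argue by induction from time $\tau$. While $p_N<\rho$, the group for prompt $N$ contains no success, so $Y$ does not change. Since $X$ cannot decrease, (23) keeps $p_N$ below $\rho$. Thus $p_N(\theta_t)<\rho\le1/2$ for large $N$. None of the probability bounds depends on the method beyond the constant $M$. $\square$

### C.2 Proof of Corollary 1

For $2<\alpha\le4$, apply Theorem 1 with $\varepsilon=1/4$. Since $\mathcal C_\alpha=(N+1)^{2/(\alpha-2)}$, the expected cost is $O(N^{2/(\alpha-2)}+N\log N)$. By Markov's inequality, every $\omega>2/(\alpha-2)$ is attainable.

Conversely, let $0<\omega<2/(\alpha-2)$, where the right side is interpreted as $\infty$ at $\alpha=2$. For small enough $\gamma$, there is an $\omega_1>\omega$ that satisfies (10). Any budget $O(N^\omega)$ is eventually below $N^{\omega_1}$. By Theorem 2, every method of order $\alpha$ then fails within that budget with probability $1-o(1)$. $\square$

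## D PROOF OF THEOREM 3

Here $a=1$, $K\ge64$, and $1/(128\varepsilon)\le N\le1/(64\varepsilon)$. At initialization,

$$\mathbb ES\le N\left(\frac1\rho+\varepsilon K\right)\le2N\varepsilon K\le\frac K{32}.$$

Jensen's inequality and (14) give $\Phi_0\le1+\log(3K/64)\le\log K-2$.

Apply Lemma 1 with $\lambda=\log(1/\delta)\ge1$, so that $\kappa=\gamma^4/(12000\lambda B^4)$. Since $(1-x)e^x\le1$, the process

$$\exp\Big(\lambda\Phi_t+\lambda\kappa\sum_{j<t}W_j^2\Big)$$

is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$,

$$\Phi_t+\kappa\sum_{j<t}W_j^2\le\Phi_0+1\le\log K-1\qquad\text{for all }t. \tag{26}$$

Work on this event. All probabilities below refer to a fresh batch drawn at the fixed parameter $\theta_t$. Since $h(S)\ge\log K$ when $S\ge K$, Markov's inequality and (26) give

$$\mathbb P(S<K)\ge\frac1{\log K}. \tag{27}$$

**Accuracy.** If $0<S<K$, then every $F_i$ is below the cap and $\sum_ic_i=1$. Hence $\mathbb P(0<S<K)\le W_t$. Writing $\bar p_t:=\mathbb E_{x\sim\mathcal D}\,p_x(\theta_t)$, independence of the prompts gives

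$$\bar p_t^{\,N}=\mathbb P(S=0)\ge\frac1{\log K}-W_t.$$

Whenever $W_t\le1/(2\log K)$, we therefore have

$$1-\bar p_t\le-\log\bar p_t\le\frac{\log(2\log K)}N\le128\,\varepsilon\log(2\log K).$$

By (26), at most $4\log^3K/\kappa$ iterates have $W_t>1/(2\log K)$. This proves (i).

**Cost.** The variable $S$ is a sum of independent terms in $[0,K]$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb P(S<K)\le e\,\mathbb Ee^{-S/K}\le\exp\left(1-\frac{\mathbb ES}{2K}\right).$$

Combining this with (27) gives $\mathbb ES\le2K(1+\log\log K)$. A step uses exactly $N+S$ rollouts, and $N\le K$. This proves (ii). $\square$
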